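\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,braket}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\FI}{F_{\mathrm{Ising}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Fidelity Limit of Quantum Switches and Networks with Bit-Flip Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum network holds finitely many noisy pairs in each time slot and must turn them into end-to-end pairs that meet a fidelity threshold. We ask which thresholds can be met by any protocol, allowing arbitrary local operations, classical communication and postselection. For bit-flip noise we find the exact answer on every network built from series, parallel and Wheatstone bridge compositions, including switches and repeater chains. The highest fidelity is the probability that the two users' spins agree in a ferromagnetic Ising model on the network. The converse extends to link states of any kind and any finite dimension, and rests on a new product rule for entanglement swapping. Three further results hold under bit-flip noise. First, swaps and purifications reach the fidelity limit if and only if the network is series-parallel, provided every pair lies on a path between the users. Second, on any topology with link fidelity at least $2/3$, a parity-check protocol given one extra pair per link matches the fidelity of every protocol. Third, at a switch with deterministic swaps, purifying before swapping meets every feasible threshold, and at the highest one it achieves the capacity region of all protocols.
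\end{abstract}

\begin{IEEEkeywords}
Quantum Switch; Entanglement Purification; Entanglement Swapping; Capacity Region; Ising Model
\end{IEEEkeywords}

\section{Introduction}
A quantum switch converts noisy link-level entanglement into end-to-end entanglement, and an application accepts a pair only if its fidelity reaches a threshold $F^{th}$. Two operations are normally used. Swapping joins two links at a cost in fidelity. Purification spends several pairs to obtain a better one \cite{Deutsch96,Dur99}. Panigrahy et al. \cite{Panigrahy} derived the capacity regions of a switch that purifies and then swaps (PS) and of one that swaps and then purifies (SP), and found numerically that PS does better. They left open architectures that alternate the two operations, as well as general networks.

Behind these problems lies a question that does not refer to any architecture. Given the pairs available in one slot, which thresholds can be met at all? A node could act jointly on all of its qubits, in a way that is neither a swap nor a purification, and the network could discard all but a rare set of outcomes.

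Work on the order of operations has not covered such protocols. Jia and Chen \cite{Jia} showed that PS is the best schedule of swaps and two-to-one purifications on a path of Werner links, under conditions on the link fidelity and the swap success probability. Mandilara et al. \cite{Mandilara} optimize such schedules exactly on chains. Lavi et al. \cite{Lavi} optimize them on general graphs and observe that PS can lose when there are several routes.

Converse bounds for general protocols are known in other settings. Rozp\k{e}dek et al. \cite{Rozpedek} and Regula \cite{Regula} bound postselected purification between two parties. In a network these bounds apply to one cut at a time, so they do not see noise accumulate along a path. Gour and Sanders \cite{Gour} bound the average concurrence after swapping with one two-qubit state per link, and Meng et al. \cite{Meng} study series-parallel networks of pure states. Masajada et al. \cite{Masajada} show that, for broad classes of noise, a deterministic chain needs logarithmically many channel uses per link. For filtered single-qubit chains they bound the success probability. Network capacity theorems \cite{Pirandola} concern unlimited numbers of pairs. To our knowledge, the postselected optimum was unknown even for one switch with several mixed pairs on each link.

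\subsection{Contributions}
\begin{itemize}
\item We prove a product rule for swapping that holds for all finite-dimensional states and all postselected local operations (Theorem \ref{th:series}).
\item On networks built from series, parallel and bridge compositions, we bound the fidelity of every protocol by an Ising probability. The bound is exact for bit-flip noise (Theorem \ref{th:ising}).
\item For bit-flip noise, we characterize the networks on which swaps and purifications are optimal (Theorem \ref{th:schedule}). On all topologies we locate the optimum to within one pair per link when $F_{link}\ge 2/3$ (Theorem \ref{th:general}).
\item For a switch with bit-flip noise and deterministic swaps, we show that PS meets every feasible threshold. At the highest one we determine the capacity region over all protocols (Theorem \ref{th:switch}).
\end{itemize}
We do not prove the Ising formula for every graph, and for white noise we prove only upper bounds.

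Section \ref{sec:prelim} sets up the model and Section \ref{sec:main} states the results. Section \ref{sec:protocols} analyzes the protocols that attain the bounds, Section \ref{sec:num} gives examples, and Section \ref{sec:concl} lists open problems.

\section{Technical Preliminaries}\label{sec:prelim}
All quantum systems are finite-dimensional. For operators, $X\le Y$ means that $Y-X$ is positive semidefinite.

\subsection{Quantum Background}
\noindent{\bf Noisy Pairs:} Write $\ket{\phi^\pm}=(\ket{00}\pm\ket{11})/\sqrt2$ and $\ket{\psi^\pm}=(\ket{01}\pm\ket{10})/\sqrt2$. Let $\Phi$ and $\Psi$ be the projectors on $\ket{\phi^+}$ and $\ket{\psi^+}$. The fidelity of a two-qubit state $\rho$ is $\tr(\Phi\rho)$. A mixture of the four Bell states is \emph{Bell-diagonal}. Bit-flip noise gives the \emph{binary} state $F\Phi+(1-F)\Psi$, and dephasing gives the same state in another local basis. White noise gives the Werner state, whose three errors are equally likely.

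\smallskip
\noindent{\bf Noise Ratio:} A bipartite operator is \emph{separable} if it is a sum of tensor products of positive operators. For a positive bipartite operator $\rho$, let $\gamma(\rho)$ be the largest $\gamma\in[0,1]$ such that
\begin{equation}\label{eq:sandwich}
\gamma\rho\le S\le\rho\quad\text{for some separable }S .
\end{equation}
This is the reciprocal of Regula's projective robustness \cite{Regula}. It is unchanged when $\rho$ is rescaled. We use three known properties.
\begin{itemize}
\item[(N1)] $\gamma(\rho+\rho')\ge\min\{\gamma(\rho),\gamma(\rho')\}$ and $\gamma(\rho\otimes\rho')\ge\gamma(\rho)\gamma(\rho')$.
\item[(N2)] A two-qubit state has fidelity $F\le1/(1+\gamma(\rho))$.
\item[(N3)] A Bell-diagonal state with fidelity $F\ge1/2$ has $\gamma(\rho)=(1-F)/F$.
\end{itemize}
For (N1), add or tensor the inequalities \eqref{eq:sandwich}. For (N2), a separable $S$ has $\tr(\Phi S)\le\tr((I-\Phi)S)$, so $\gamma F\le1-F$. For (N3), use (N2) and $S=\rho-(2F-1)\Phi$. This $S$ is separable because none of its Bell weights exceeds half of their sum \cite{Horodecki}.

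\subsection{System Model}
\noindent{\bf Networks:} A network is a finite connected multigraph $G=(V,E)$ without loops, with two users $s\ne t$. The ends of edge $\ell$ share a state $\rho_\ell$, and the total state is $\bigotimes_\ell\rho_\ell$. Each edge has a parameter $\gamma_\ell\in[0,\gamma(\rho_\ell)]$. In a \emph{binary network} each edge is one binary pair with $1/2<F_\ell<1$, and $\gamma_\ell=(1-F_\ell)/F_\ell$. Several pairs on one link are parallel edges.

The \emph{core} of $G$ consists of the edges that lie on a simple $s$--$t$ path. For $A\subseteq V$, let $\delta A$ be the set of edges with exactly one end in $A$. We call $A$ a \emph{cut} if $s\in A$ and $t\notin A$.

\smallskip
\noindent{\bf Compositions:} We use three basic networks: two edges in series, two edges in parallel, and the Wheatstone bridge. The bridge has nodes $s,u,v,t$ and edges
\[
1=su,\quad 2=ut,\quad 3=sv,\quad 4=vt,\quad 5=uv .
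\]
A network is \emph{reducible} if it is a single edge, or a basic network whose edges have been replaced by reducible networks. It is \emph{series-parallel} if it can be built in this way without the bridge.

\smallskip
\noindent{\bf Protocols:} The nodes may use any local operations and classical communication, and may keep only selected outcomes. The kept outcomes define a map
\begin{equation}\label{eq:map}
\mathcal N(X)=\sum_k M_kXM_k^\dagger,\qquad M_k=\bigotimes_{v\in V}M_{k,v}.
\end{equation}
The \emph{output} is the state left at $s$ and $t$. Our upper bounds hold for every map of the form \eqref{eq:map}, and hence also for noisy local operations. Achievability assumes perfect local operations.

A \emph{schedule} is a protocol organized as a binary tree of steps, whose leaves are distinct elementary pairs. A step either swaps a $uv$ pair and a $vw$ pair into a $uw$ pair, or purifies two $uv$ pairs into one. Local rotations are allowed between steps.

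\smallskip
\noindent{\bf Quantum Switch:} We follow \cite{Panigrahy}, with deterministic swaps and $\alpha=\alpha_{max}$. In each slot, user $i\in\{1,\dots,K\}$ shares $T_i$ pairs of fidelity $F_{link}$ with the switch. The $T_i$ are independent binomial variables with parameters $\alpha$ and $p_i>0$. No entanglement survives the slot. After seeing $(T_i)$ the nodes run a protocol, and each outcome names a list of disjoint end-to-end pairs. The protocol is \emph{admissible} if every listed pair has fidelity at least $F^{th}$ given the outcome.

\section{Fidelity Limit Computation: Main Results}\label{sec:main}
The proofs of the results in this section are in the Appendix.

\begin{definition}
The fidelity limit $F^*(G)$ is the supremum of the fidelities of two-qubit outputs, over all protocols with positive success probability.
\end{definition}

\begin{definition}
Let
\[
Z_==\sum_{A:\,s,t\in A}\ \prod_{\ell\in\delta A}\gamma_\ell,\qquad
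Z_{\ne}=\sum_{\text{cuts }A}\ \prod_{\ell\in\delta A}\gamma_\ell .
\]
Set $\Gamma(G)=Z_{\ne}/Z_=$ and $\FI(G)=1/(1+\Gamma(G))$.
\end{definition}

Thus $\FI(G)$ is the probability that the spins at $s$ and $t$ agree in the zero-field Ising model on $G$ with couplings $J_\ell=-\frac12\ln\gamma_\ell$.

\subsection{A Product Rule for Swapping}
Let $c(\rho)=(1-\gamma(\rho))/(1+\gamma(\rho))$.

\begin{theorem}\label{th:series}
Let $s$ and $t$ share arbitrary states $\rho_1$ and $\rho_2$ with a middle node. Every output $\zeta$ of every protocol satisfies
\[
c(\zeta)\le c(\rho_1)\,c(\rho_2).
\]
\end{theorem}

The inequality holds for each outcome separately, however unlikely it is. An ordinary swap of binary pairs gives equality. The rule has the same form as the product rule for Birkhoff's contraction coefficient \cite{Birkhoff,Reeb}, which concerns the projective diameter of a positive map rather than the distance to separable states.

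\subsection{Reducible Networks}
\begin{theorem}\label{th:ising}
Suppose that the core of $G$ is reducible. For arbitrary edge states, every output $\zeta$ satisfies $\gamma(\zeta)\ge\Gamma(G)$, and so $F^*(G)\le\FI(G)$. If $G$ is also binary, then
\[
F^*(G)=\FI(G),
\]
and the parity-check protocol of Section \ref{sec:parity} attains this value.
\end{theorem}

For pairs of a common fidelity $F_{link}\in(1/2,1)$ we write
\[
\gamma=\frac{1-F_{link}}{F_{link}},\qquad c_a=\frac{1-\gamma^a}{1+\gamma^a}.
\]
A chain whose links hold $a_1,\dots,a_L$ binary pairs then has
\begin{equation}\label{eq:chain}
F^*=\tfrac12\big(1+c_{a_1}c_{a_2}\cdots c_{a_L}\big),
\end{equation}
and PS attains it. By (N3), the right side is also an upper bound for Werner pairs.

\begin{theorem}\label{th:schedule}
Let $G$ be a binary network equal to its core. Some schedule attains $F^*(G)$ if and only if $G$ is series-parallel.
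\end{theorem}

\subsection{Arbitrary Networks}
Let $D(G)$ be the probability that $s$ and $t$ are disconnected when each edge $\ell$ is deleted independently with probability $\gamma_\ell$.

\begin{theorem}\label{th:general}
Every network satisfies $F^*(G)\le1/(1+D(G))$. Suppose further that $G$ is binary with common fidelity $F_{link}$ and that $\gamma^k\le1/2$. Let $G^{+k}$ have $k$ more pairs on every link of $G$. Then
\[
\FI(G)\le F^*(G)\le\FI(G^{+k}).
\]
In particular, $k=1$ suffices when $F_{link}\ge2/3$.
\end{theorem}

Both bounds in the display are fidelities of the parity-check protocol, and $k$ does not depend on the size or shape of the network.

\subsection{Capacity Region of the Switch}
\begin{definition}
The region $\Lambda^*$ is the set of nonnegative rate vectors $(\lambda_{ij})$ dominated by the mean delivery vector of some admissible protocol. The regions $\Lambda^{PS}$ and $\Lambda^{SP}$ are obtained by allowing only PS or only SP protocols.
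\end{definition}

No entanglement is carried between slots, so no policy can sustain rates outside the closure of $\Lambda^*$. For a set $B$ of users, let $\mathcal M(B)$ be the convex hull of the indicator vectors of matchings within $B$.

\begin{theorem}\label{th:switch}
Let the pairs be binary with $1/2<F_{link}<1$, and let $F^{th}>1/2$. Put $F^{max}=(1+c_\alpha^2)/2$.
\begin{itemize}
\item[(a)] In a slot with $T_i=a$ and $T_j=a'$, an admissible protocol can serve $(i,j)$ with positive probability if and only if $F^{th}\le(1+c_ac_{a'})/2$. In that case PS can. Hence $\Lambda^*\ne\{0\}$ if and only if $F^{th}\le F^{max}$.
\item[(b)] If $F^{th}=F^{max}$, then
\[
\Lambda^*=\Lambda^{PS}=\sum_{B}\ \prod_{i\in B}\beta_i\prod_{i\notin B}(1-\beta_i)\ \mathcal M(B),
\]
where $\beta_i=p_i^\alpha\big(F_{link}^\alpha+(1-F_{link})^\alpha\big)$.
\item[(c)] $\Lambda^{SP}\ne\{0\}$ if and only if
\[
F^{th}\le\Big(1+\big(2\gamma/(1+\gamma^2)\big)^\alpha\Big)^{-1}.
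\]
For $\alpha\ge2$ this value is strictly below $F^{max}$.
\end{itemize}
\end{theorem}

The region in (b) is that of a noiseless switch with one attempt per link and success probabilities $\beta_i$. For i.i.d.\ arrivals with finite second moments, max-weight scheduling stabilizes its interior \cite{Vasantam,Panigrahy}. By (a), under bit-flip noise the purify-swap-purify architecture proposed in \cite{Panigrahy} cannot meet a threshold that PS misses.

\section{Properties of Specific Protocols}\label{sec:protocols}
In this section the network is binary. Edge $\ell$ is in state $\Phi$ if $b_\ell=0$ and in state $\Psi$ if $b_\ell=1$. The error bits $b_\ell$ are independent, with odds $\gamma_\ell$.

\subsection{Swaps and Purifications}\label{sec:sp}
A swap adds two error bits modulo two. A purification applies a CNOT at both ends, measures the target pair, and succeeds when the two error bits are equal. Both steps return a binary pair, with odds
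\begin{equation}\label{eq:rules}
\frac{\gamma_1+\gamma_2}{1+\gamma_1\gamma_2}\qquad\text{and}\qquad\gamma_1\gamma_2
\end{equation}
respectively. These rules are standard; see, for example, \cite{Leone}. They are also the values of $\Gamma$ for two edges in series and in parallel.

Summing over the interior spins of a two-terminal subnetwork $G'$ replaces it by one edge with parameter $\Gamma(G')$. On a series-parallel network, the schedule that follows the decomposition therefore has fidelity $\FI(G)$. In particular, pumping \cite{Dur99} on $a$ pairs of one link succeeds exactly when their error bits are all equal, and leaves odds $\gamma^a$.

\begin{remark}
PS is nearly optimal at the switch for every Bell-diagonal noise in which one of the three errors is absent. Rotate locally so that the absent error is $\phi^-$. Pumping on $\alpha$ pairs then accepts only if none or all of them are in error. With $g=\gamma^\alpha$, PS reaches fidelity at least $1/(1+g)^2$, while Theorem \ref{th:ising} allows at most $(1+g^2)/(1+g)^2$.
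\end{remark}

\subsection{The Parity-Check Protocol}\label{sec:parity}
This protocol is a postselected form of the network error correction of Perseguers et al. \cite{Perseguers}. For $z\in\{0,1\}^V$ and $\ell=uv$, put $(\delta z)_\ell=z_u\oplus z_v$.
\begin{enumerate}
\item Each node chooses one reference qubit, applies a CNOT from it to each of its other qubits, and measures those in the computational basis. Let $o_\ell$ be the sum modulo two of the results at the two ends of $\ell$, where a reference qubit counts as $0$.
\item The nodes abort unless $o=\delta f$ for some $f\in\{0,1\}^V$. Node $v$ flips its reference qubit if $f_v=1$.
\item All nodes other than $s$ and $t$ measure their reference qubits in the $X$ basis, and $s$ corrects the resulting sign.
\end{enumerate}

Given $b$ and the results of step 1, the reference qubits are in the unnormalized state $2^{-|E|/2}\sum_{\delta z=b\oplus o}\ket z$. So the protocol accepts exactly when $b=\delta z$ for some $z$. Since $G$ is connected, step 2 then leaves $2^{-|E|/2}(\ket z+\ket{\bar z})$, where $\bar z$ is the complement of $z$. The norm does not depend on $b$, so the conditional probability of $b$ is proportional to $\prod_\ell\gamma_\ell^{b_\ell}$. Step 3 leaves $\Phi$ if $z_s=z_t$ and $\Psi$ otherwise.

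On every binary network the fidelity is therefore $\FI(G)$. The success probability is $(Z_=+Z_{\ne})\prod_\ell F_\ell$, which can be exponentially small in the size of the network.

\section{Numerical Results}\label{sec:num}
We evaluate the formulas for binary pairs with $F_{link}=0.9$.

\smallskip
\noindent{\bf Comparison of PS and SP:} Table \ref{tab} lists the least infidelity at a switch. The gap between the two architectures grows exponentially in $\alpha$.

\begin{table}[htbp]
\centering
\begin{tabular}{c|cc}
\hline
$\alpha$ & Any protocol (attained by PS) & Any SP protocol\\
\hline
$2$ & $2.4\times10^{-2}$ & $4.6\times10^{-2}$\\
$3$ & $2.7\times10^{-3}$ & $1.0\times10^{-2}$\\
$5$ & $3.4\times10^{-5}$ & $5.1\times10^{-4}$\\
$10$ & $5.7\times10^{-10}$ & $2.6\times10^{-7}$\\
\hline
\end{tabular}
\caption{Least end-to-end infidelity at a switch.}
\label{tab}
\end{table}

\noindent{\bf Reach of a Chain:} Let $F^{th}=0.85$. By \eqref{eq:chain}, the longest chain that any protocol can serve has $1$, $14$, $130$ and $1170$ links for $\alpha=1,2,3,4$.

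\smallskip
\noindent{\bf The Bridge:} With one pair per edge, $F^*=329/338\approx0.973$. A schedule cannot use all five pairs. Its first step would be a swap at $u$ or $v$, and no later step could remove that node's third qubit. Theorem \ref{th:ising}, applied to the four-edge subnetworks, shows that the best schedule reaches $1681/1762\approx0.954$.

\section{Conclusion and Open Problems}\label{sec:concl}
Under bit-flip noise, we found the fidelity limit exactly on reducible networks and to within a constant number of pairs per link on all others. We conjecture that $F^*(G)=\FI(G)$ for every binary network. It would suffice to find, on every graph, a function as in Lemma \ref{lem:cert} with values in $[Z_{\ne},Z_=]$. The exact limit under white noise also remains open, as does the region $\Lambda^*$ for thresholds below $F^{max}$.

\section{Appendix}
All converse bounds come from splitting each edge state into two positive parts. If $\gamma_\ell<1$, choose a separable $S_\ell$ with $\gamma_\ell\rho_\ell\le S_\ell\le\rho_\ell$ and set
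\[
\tau_\ell^+=\frac{\rho_\ell-S_\ell}{1-\gamma_\ell},\qquad
\tau_\ell^-=\frac{S_\ell-\gamma_\ell\rho_\ell}{1-\gamma_\ell}.
\]
If $\gamma_\ell=1$, set $\tau_\ell^+=0$ and $\tau_\ell^-=S_\ell=\rho_\ell$. In both cases $\tau_\ell^\pm\ge0$ and
\begin{equation}\label{eq:split}
\tau_\ell^++\tau_\ell^-=\rho_\ell,\qquad\gamma_\ell\tau_\ell^++\tau_\ell^-=S_\ell .
\end{equation}
For $x\in\{+,-\}^E$, define $(y_\ell,\bar y_\ell)=(\gamma_\ell,1)$ if $x_\ell=+$, and $(y_\ell,\bar y_\ell)=(1,\gamma_\ell)$ if $x_\ell=-$.

\begin{lemma}\label{lem:cert}
Let
\[
\varphi(x)=\sum_{\text{cuts }A}a_A(x)\prod_{\ell\in\delta A}y_\ell ,
\]
where each $a_A$ is nonnegative and does not depend on the $x_\ell$ with $\ell\in\delta A$. Suppose that $0\le m\le\varphi(x)\le m'$ for all $x$, with $m'>0$. Then every output $\zeta$ has $\gamma(\zeta)\ge m/m'$.
\end{lemma}

\begin{IEEEproof}
Let $\tau^x=\bigotimes_\ell\tau_\ell^{x_\ell}$, so that the network state is $\rho=\sum_x\tau^x$. The operator $X=\sum_x\varphi(x)\tau^x$ satisfies $m\rho\le X\le m'\rho$.

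In the term of $X$ that belongs to a cut $A$, sum first over the $x_\ell$ with $\ell\in\delta A$. By \eqref{eq:split}, this places $S_\ell$ on each edge of $\delta A$. Every other edge lies on one side of the cut, so the term is separable between $A$ and $V\setminus A$. The map \eqref{eq:map} and the discarding of nodes preserve this property. Hence the image $X'$ of $X$ is separable between $s$ and $t$. They also preserve operator order, so the unnormalized output satisfies $m\zeta\le X'\le m'\zeta$. Take $S=X'/m'$ in \eqref{eq:sandwich}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:series}}
Take $\varphi=y_1\bar y_2+\bar y_1y_2$. It equals $\gamma_1+\gamma_2$ when $x_1=x_2$, and $1+\gamma_1\gamma_2$ otherwise. With $\gamma_\ell=\gamma(\rho_\ell)$, Lemma \ref{lem:cert} gives
\[
\gamma(\zeta)\ge\frac{\gamma_1+\gamma_2}{1+\gamma_1\gamma_2},
\]
which is equivalent to $c(\zeta)\le c(\rho_1)c(\rho_2)$.

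\subsection{Proof of Theorem \ref{th:ising}}
We first find, for each basic network, a function as in Lemma \ref{lem:cert} with $Z_{\ne}\le\varphi\le Z_=$. The series case was just given. In the parallel case take $\varphi=y_1y_2$.

\smallskip
\noindent{\bf The bridge.} Put $r_\ell=1-\gamma_\ell$ and
\[
\chi_s=\one[x_1x_3x_5=-],\qquad\chi_t=\one[x_2x_4x_5=-].
\]
Let $\nu=\one[x_1=x_3=x_5=-]$, and define
\begin{align*}
\varphi={}&\sum_{\text{cuts }A}\ \prod_{\ell\in\delta A}y_\ell\prod_{\ell\notin\delta A}\bar y_\ell
+y_1y_3\,r_2r_4r_5\,\chi_t\\
&+y_2y_4\,r_1r_3r_5\,(\chi_s-r_2r_4\nu).
\end{align*}
This has the required form, because $\delta\{s\}=\{1,3\}$, $\delta\{s,u,v\}=\{2,4\}$ and $\nu\le\chi_s$.

To bound $\varphi$ we use the Fortuin--Kasteleyn expansion \cite{Grimmett}. Let $\omega\subseteq E$ contain each edge $\ell$ independently with probability $r_\ell$. Call $\omega$ \emph{joining} if it connects $s$ and $t$. Let $N(\omega)=2^k$, where $k$ counts the components of $(V,\omega)$ that contain neither $s$ nor $t$. Since $\prod_{\ell\in\delta A}\gamma_\ell=\Pr[\omega\cap\delta A=\emptyset]$,
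\begin{equation}\label{eq:fk}
Z_==\mathbb E[N],\qquad Z_{\ne}=\mathbb E[N;\ \omega\text{ not joining}].
\end{equation}

Fix $x$. A cut $A$ \emph{fits} edge $\ell$ if the statements $\ell\in\delta A$ and $x_\ell=-$ are both true or both false. In the first sum in $\varphi$, edge $\ell$ contributes $1$ if $A$ fits it and $\gamma_\ell$ otherwise. That sum therefore equals $\mathbb E[n]$, where $n(\omega)$ counts the cuts that fit every edge of $\omega$. Define also
\begin{align*}
I_t&=\chi_t\,\one\big[\{2,4,5\}\subseteq\omega,\ x=-\text{ on }\omega\cap\{1,3\}\big],\\
I_s&=\chi_s\,\one\big[\{1,3,5\}\subseteq\omega,\ x=-\text{ on }\omega\cap\{2,4\}\big].
\end{align*}
With $Q=n+I_s+I_t$ and $r=r_1r_2r_3r_4r_5=\Pr[\omega=E]$,
\begin{equation}\label{eq:phiQ}
\varphi=\mathbb E[Q]-y_2y_4\,r\,\nu .
\end{equation}
We need two facts about $Q$.

\emph{(i) If $\omega$ is not joining, then $Q=N$.} Such an $\omega$ is a forest or one of the two triangles. On each component of a forest, fitting determines $A$ up to complementation, and the components of $s$ and $t$ are distinct and have no freedom. So $n=N$ and $I_s=I_t=0$. For $\omega=\{2,4,5\}$ we have $N=1$, $n=1-\chi_t$, $I_t=\chi_t$ and $I_s=0$. The other triangle is symmetric.

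\emph{(ii) Always $0\le Q\le N$, except that $Q=N+1$ when $\omega=E$ and all five signs are $-$.} Counting by components gives $n\le N$. If $I_s$ or $I_t$ equals $1$, then $\omega$ contains a triangle with an odd number of minus signs. No cut fits such a triangle, so $n=0$. Finally, $I_s=I_t=1$ holds exactly in the stated exception, where $N=1$.

In the exceptional case the term subtracted in \eqref{eq:phiQ} equals $r$. So (ii) and \eqref{eq:fk} give $\varphi\le Z_=$ for every $x$.

By (i) and \eqref{eq:fk},
\[
\varphi-Z_{\ne}=\mathbb E[Q;\ \omega\text{ joining}]-y_2y_4\,r\,\nu .
\]
This is nonnegative if $\nu=0$. If $\nu=1$, it suffices to find one joining $\omega$ with $Q\ge1$ and probability at least $y_2y_4r$.
\begin{itemize}
\item If $x_2=x_4$, then $\omega=E$ has $I_t=1$ and probability $r$.
\item If $(x_2,x_4)=(+,-)$, then $\omega=\{1,3,4,5\}$ has $I_s=1$ and probability $\gamma_2r_1r_3r_4r_5\ge\gamma_2r$.
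\item If $(x_2,x_4)=(-,+)$, then $\omega=\{1,2,3,5\}$ has $I_s=1$ and probability $\gamma_4r_1r_2r_3r_5\ge\gamma_4r$.
\end{itemize}
Hence $Z_{\ne}\le\varphi\le Z_=$ on the bridge.

\smallskip
\noindent{\bf Induction.} For a single edge, use Lemma \ref{lem:cert} with $\varphi=y_1$. Now let $G$ be a basic network $G_0$ whose edges have been replaced by reducible networks $G_1,G_2,\dots$. By (N1) it suffices to treat one product operator $\bigotimes_vM_v$. We may take $M_v$ to be a row vector at each discarded node.

Apply first the operators at the interior nodes of each $G_j$. This leaves a tensor product of positive operators $\rho'_j$, one on each edge of $G_0$. If one of them is zero, so is the output. Otherwise $\rho'_j$ is an output of a protocol on $G_j$ in which the end nodes do nothing, and $\gamma(\rho'_j)\ge\Gamma(G_j)$ by induction.

The remaining operators form a protocol on $G_0$. The basic case holds for arbitrary edge states, so we may apply it with parameters $\Gamma(G_j)$. It gives $\gamma(\zeta)\ge\Gamma(G_0)$, and $\Gamma(G_0)=\Gamma(G)$ by summing over the interior spins of the $G_j$.

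Each part of a network outside its core is attached to the core at a single node. Handing that part to this node can only enlarge the set of protocols, and removing it does not change $\Gamma$. So the bound holds whenever the core is reducible. Property (N2) turns it into $F^*\le\FI$, and Section \ref{sec:parity} gives equality for binary networks.

\subsection{Proof of Theorem \ref{th:schedule}}
For $0<\gamma_\ell<1$, the random-cluster measure on subsets of $E$ is
\[
\mu(\omega)\propto2^{\kappa(\omega)}\prod_{\ell\in\omega}(1-\gamma_\ell)\prod_{\ell\notin\omega}\gamma_\ell ,
\]
where $\kappa(\omega)$ is the number of components of $(V,\omega)$. We use three standard facts \cite[Chs.~1 and 3]{Grimmett}.
\begin{itemize}
\item[(R1)] $\FI(G)=\frac12\big(1+\mu(\omega\text{ joining})\big)$.
\item[(R2)] Conditioning on $\ell\notin\omega$ or on $\ell\in\omega$ gives the measures of the deletion $G-\ell$ and the contraction $G/\ell$. The second stochastically dominates the first.
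\item[(R3)] $\mu$ stochastically dominates the product measure that contains $\ell$ with probability $(1-\gamma_\ell)/(1+\gamma_\ell)$.
\end{itemize}
By (R1) and (R2),
\begin{equation}\label{eq:mono}
\FI(G-\ell)\le\FI(G)\le\FI(G/\ell).
\end{equation}
So adding edges or merging nodes never lowers $\FI$. The first inequality is strict if $\ell$ lies on a simple $s$--$t$ path $P$. Indeed, $P\setminus\{\ell\}$ has positive probability in $G-\ell$, is not joining, and becomes joining when $\ell$ is added.

If $G$ is series-parallel, Section \ref{sec:sp} and Theorem \ref{th:ising} give an optimal schedule. Suppose that it is not. Given a schedule, read each swap as a series composition and each purification as a parallel composition. This gives a series-parallel network $H$ on the pairs used, from which $G$ is obtained by merging nodes and adding the unused edges. The schedule is a protocol on $H$, so its fidelity is at most $\FI(H)$. Since $\FI(G)\le F^*(G)$, it remains to show that $\FI(H)<\FI(G)$.

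If some edge $\ell$ is unused, then $\FI(H)\le\FI(G-\ell)<\FI(G)$.

Otherwise some node $v$ of $G$ comes from at least two nodes of $H$, because $H\ne G$. Perform all mergers but one. This gives a network $G'$ in which $v$ is split into $v'$ and $v''$, each with an incident edge. Add edges $e=v'v''$ and $e_0=st$. Contracting $e$ gives $G+e_0$, which is a single block because every edge of $G$ lies on a cycle with $e_0$.

The edge $e$ lies on a cycle, since otherwise $v$ would be a cut vertex of $G+e_0$. So the block of $e$ contains another edge. Any other block would remain a separate block after contracting $e$. Hence $G'+e+e_0$ is a single block, and $e$ lies on a cycle with $e_0$, that is, on a simple $s$--$t$ path in $G'+e$. Taking $\gamma_e=1/2$, we obtain from \eqref{eq:mono}
\[
\FI(H)\le\FI(G')<\FI(G'+e)\le\FI(G).
\]

\subsection{Proof of Theorem \ref{th:general}}
Let $\varphi(x)$ be the probability that $s$ and $t$ are disconnected when each edge $\ell$ is deleted independently with probability $y_\ell$. Split this event according to the component $A$ of $s$. This writes $\varphi$ in the form of Lemma \ref{lem:cert}, where $a_A$ is the probability that the surviving edges inside $A$ connect $A$. Since $y_\ell\ge\gamma_\ell$, we have $D(G)\le\varphi\le1$. The lemma and (N2) give the first claim.

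For the second claim, regard the $a$ pairs of a link as one edge with $\gamma_\ell=\gamma^a$. This changes neither $D$ nor $\Gamma$. In $G^{+k}$ that edge has parameter $\gamma'_\ell\le\gamma_\ell/2$, so
\[
\frac{1-\gamma'_\ell}{1+\gamma'_\ell}\ge1-2\gamma'_\ell\ge1-\gamma_\ell .
\]
Let $d$ be the random-cluster probability in $G^{+k}$ that $\omega$ is not joining. By (R3), $d\le D(G)$. By (R1), $\Gamma(G^{+k})=d/(2-d)\le D(G)$. Hence
\[
F^*(G)\le\frac1{1+D(G)}\le\FI(G^{+k}).
\]
The lower bound was shown in Section \ref{sec:parity}.

\subsection{Proof of Theorem \ref{th:switch}}
\noindent{\bf Part (a).} If $a=0$ or $a'=0$, every output of the two users is separable and has fidelity at most $1/2$. Otherwise the core is a chain of two links, and \eqref{eq:chain} applies. The last claim follows because $c_a$ increases with $a$.

\smallskip
\noindent{\bf Part (b).} Let $b_i\in\{0,1\}^{T_i}$ be the error string on link $i$. Call user $i$ \emph{good} if $T_i=\alpha$ and $b_i$ is a constant string. Users are good independently, with probabilities $\beta_i$. Pumping on the full links succeeds exactly at the good users. The switch can then swap along any matching of them, with fidelity $F^{max}$. So the stated region lies in $\Lambda^{PS}\subseteq\Lambda^*$.

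For the converse, we show that any admissible protocol delivers, with probability one, a matching of good users. Averaging over $(T_i)$ and $b=(b_i)$ then places its mean delivery vector in the stated region, which is closed downward.

Fix $(T_i)$ and an outcome of positive probability, with map $\mathcal N$, that delivers a pair to $(i,j)$. By (a), $T_i=T_j=\alpha$. Let $\Phi_b$ be the state of all links given $b$. Let $R(b)$ and $W(b)$ be the weights of $\mathcal N(\Phi_b)$ on $\Phi$ and on $I-\Phi$ for the delivered pair. The sum of $\Phi_b$ over $b_i$ places the separable operator $(\Phi+\Psi)^{\otimes\alpha}$ on link $i$. Hence, for any fixed values of the other strings,
\begin{equation}\label{eq:row}
\sum_{b_i}R(b)\le\sum_{b_i}W(b).
\end{equation}
The same holds with $j$ in place of $i$.

Put $g=\gamma^\alpha$ and $w_i=\gamma^{|b_i|}\in[g,1]$, where $|b_i|$ is the Hamming weight. The probability of $b$ is $P(b)=w_iw_jP'(b)$, where $P'>0$ depends on neither $b_i$ nor $b_j$. Let
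\[
h(w)=(1+g)w-g,\qquad f=g\,h(w_i)+g\,h(w_j).
\]
We claim that
\begin{equation}\label{eq:two}
2g\,w_iw_j\le f\le(1+g^2)\,w_iw_j .
\end{equation}
On $[g,1]$ we have $h(w)\ge w^2>0$, with equality only at the endpoints. This gives the left inequality, with equality only if $w_i=w_j\in\{g,1\}$. The difference $(1+g^2)w_iw_j-f$ is affine in each variable. It is positive at $(1,1)$ and $(g,g)$, and zero at $(1,g)$ and $(g,1)$. This gives the right inequality, with equality only at the last two corners.

By \eqref{eq:row} and \eqref{eq:two},
\begin{align*}
2g\sum_bPR\le\sum_bP'fR&\le\sum_bP'fW\\
&\le(1+g^2)\sum_bPW .
\end{align*}
Admissibility at $F^{max}=(1+g^2)/(1+g)^2$ says that the first quantity is at least the last. So all three inequalities are equalities, and therefore:
\begin{itemize}
\item $R(b)=0$ unless $b_i$ and $b_j$ are equal constant strings;
\item $W(b)=0$ unless $b_i$ and $b_j$ are opposite constant strings;
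\item \eqref{eq:row} is an equality for all values of the other strings.
\end{itemize}
The probability of the outcome given $b$ is $R(b)+W(b)$. So the outcome occurs only when $i$ and $j$ are both good.

It remains to exclude that the same outcome gives user $i$ a second pair, with a partner $k$ that may equal $j$. Suppose that it does. Fix the strings other than $b_i$ so that $\sum_{b_i}\mathcal N(\Phi_b)\ne0$, and let $Y$ be the reduction of this operator to the two pairs. Then $Y$ is separable between user $i$ and the partners.

By the three properties, $b_j$ and $b_k$ are constant, and $Y=Y_0+Y_1$ with $\tr Y_0=\tr Y_1$. Here $Y_0$ comes from $b_i=b_j$ and $Y_1$ from the opposite string. There are two cases.
\begin{itemize}
\item If $b_k=b_j$, then $Y_0$ is a multiple of $\Phi\otimes\Phi$. So $Y$ has at least half of its weight on $\Phi\otimes\Phi$, whereas a separable operator has at most a quarter.
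\item If $b_k\ne b_j$, then $Y_0$ is supported on $\Phi\otimes(I-\Phi)$ and $Y_1$ on $(I-\Phi)\otimes\Phi$. With $O=I/2-\Phi$, this gives $\tr((O\otimes O)Y)=-\frac14\tr Y<0$. But $O\otimes O$ is the partial transpose of a projector, so it is nonnegative on separable operators.
\end{itemize}
Both cases are impossible. The delivered pairs therefore form a matching of good users.

\smallskip
\noindent{\bf Part (c).} After the swaps, two users share at most $\alpha$ binary pairs with odds $2\gamma/(1+\gamma^2)$, by \eqref{eq:rules}. Theorem \ref{th:ising} for parallel edges gives the stated limit, and pumping attains it. For $\alpha\ge2$, strict convexity gives $((1+\gamma^2)/2)^\alpha<(1+\gamma^{2\alpha})/2$. Hence
\[
\Big(\frac{2\gamma}{1+\gamma^2}\Big)^\alpha>\frac{2\gamma^\alpha}{1+\gamma^{2\alpha}}=\frac{1-F^{max}}{F^{max}},
\]
so the SP limit is strictly below $F^{max}$.

\end{document}
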